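\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\par\noindent{\bf Proof.} }{\hfill$\scriptstyle\blacksquare$\par\medskip}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{About exact convergence conditions and equilibrium selection for imitative logit dynamics with a growing population in Beckmann's model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section[Beckmann's model with a growing population]{Beckmann's model with a growing population\footnote{The static model comes from \cite{BMW}, and the rule of route choice from \cite{GN}. Other related results are discussed at the end of the paper.}}

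Consider a directed network with edge set $E$ and a finite set $W$ of correspondences (origin--destination pairs). Correspondence $w$ has an integer demand $d_w\ge1$ and a finite nonempty set $P_w$ of simple routes. Put $P=\bigcup_wP_w$, $D=\sum_wd_w$ and
\[
X=\Big\{x\in\mathbb R^P_{\ge0}:\ \sum_{p\in P_w}x_p=d_w,\ w\in W\Big\}.
\]
The edge flows are $y=\Theta x$, where $\Theta$ is the edge--route incidence matrix. The edge costs $\tau_e$ are nondecreasing and Lipschitz on $[0,D]$. The vector of route costs $G(x)=\Theta^\top\tau(\Theta x)$ is the gradient of the convex function
\[
\Psi(x)=\sum_{e\in E}\int_0^{y_e}\tau_e(s)\,ds .
\]
The set $X^*$ of Nash--Wardrop equilibria is the set where $\Psi$ attains its minimum $\Psi^*$ over $X$. We write $|\cdot|$ for the $\ell^1$ norm, and fix $L>0$ with $\max_p|G_p(x)-G_p(x')|\le L|x-x'|$ on $X$. A flow is \emph{pure} if each correspondence uses only one route.

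Let $M_1,M_2,\ldots$ be positive integers, each dividing the next.\footnote{Up to a factor of 2, every order of growth is realized by powers of 2. Such a factor does not affect any condition below.} At step $n$ correspondence $w$ consists of $d_wM_n$ players of weight $1/M_n$. Their routes form the flow $x(n)\in X$, and the initial routes are arbitrary. Independently of the others, each player revises with probability $\gamma_n\in(0,1]$ and otherwise stays. A revising player takes $p\in P_w$ with probability $b_p/d_w$, where, for $x=x(n)$,
\begin{equation}\label{rule}
b_p=d_w\,\frac{\bar x_p\,e^{-G_p(x)/T}}{\sum_{q\in P_w}\bar x_q\,e^{-G_q(x)/T}},\qquad \bar x_p=\max\{x_p,1/n\}.
\end{equation}
This gives $x(n+1)$. Each player is then replaced by $M_{n+1}/M_n$ players on the same route. For $M_n\equiv1$ this is the process of \cite{GN}. The sequences $\gamma_n$, $M_n$ are deterministic, the temperature $T>0$ is arbitrary, and throughout we assume
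\begin{equation}\label{step}
\limsup_{n\to\infty}\gamma_n<2T/(LD),
\end{equation}
which is automatic if $\gamma_n\to0$.

\begin{theorem}\label{th1}
Assume \eqref{step}. If
\begin{align}
&\textstyle\sum_n\gamma_n=\infty,\tag{C1}\\
&\textstyle\sum_n\gamma_nM_n/n=\infty,\tag{C2}\\
&\textstyle\sum_n\gamma_ne^{-cM_n}<\infty\quad\text{for every }c>0,\tag{C3}
\end{align}
then $\Psi(x(n))\to\Psi^*$ almost surely. Conversely, on every network without a pure equilibrium, and from every initial state, almost sure convergence of $\Psi(x(n))$ to $\Psi^*$ implies {\rm(C1)--(C3)}.
\end{theorem}

Theorem 1 of \cite{GN} asserts this convergence for small $T$ when $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The argument sketched there treats the population as large, and takes the mean square of one step to be $O(\gamma_n^2)$. In general it is only $O(\gamma_n^2+\gamma_n/M_n)$, and the difference matters: for a fixed finite population (C1) and (C3) are incompatible. The estimate of \cite{GN} is valid when $\inf_n\gamma_nM_n>0$. In that case its hypotheses imply \eqref{step}, (C1)--(C3), and also (C4) below, at every temperature. A continuum of players is covered by Remark \ref{cont}.

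The equilibrium is usually not unique. The next theorem says when the route flows themselves converge, and to what.

\begin{theorem}\label{th2}
Assume \eqref{step} and {\rm(C1)--(C3)}. Let each $\tau_e\in C^2[0,D]$ be constant or satisfy $\tau_e'>0$ on $(0,D]$. If
\begin{equation}
\sum_n\frac{\gamma_n}{n+M_n\ln n}<\infty,\tag{C4}
\end{equation}
then $x(n)$ converges almost surely to a random point $x^\infty$ of the polytope $X^*$. Moreover:
\begin{itemize}
\item[\rm(a)] if $\sum\gamma_n/M_n<\infty$, the support of the law of $x^\infty$ is all of $X^*$;
\item[\rm(b)] if $\sum\gamma_n/M_n=\infty$, then $x^\infty$ is almost surely a vertex of $X^*$, and uses at most $|E|+|W|$ routes.
\end{itemize}
Condition {\rm(C4)} is necessary for convergence on all such networks. If it fails, then for unit demand on two parallel edges of equal constant cost, $x(n)$ almost surely has no limit.
\end{theorem}

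All smooth, convex, strictly increasing costs are admissible here. Neither nondegeneracy of $X^*$ nor strict complementarity is assumed.

\textbf{Example 1 (Power laws).} Let $\gamma_n\asymp n^{-\alpha}$ and $M_n\asymp n^\beta$, where $\alpha,\beta\ge0$, and let \eqref{step} hold. Conditions (C1)--(C3) become $\alpha\le1$, $\beta\ge\alpha$ and $\beta>0$. Condition (C4) becomes ``$\alpha>0$ or $\beta>1$''. Case (b) corresponds to $\alpha+\beta\le1$. Thus for $M_n\asymp1/\gamma_n$ the flows converge for all $0<\alpha\le1$. The classical threshold $\alpha=1/2$ decides only which equilibria are selected.

\textbf{Example 2 (Selection of a vertex).} Join two pairs of parallel edges in series, with unit demand and $\tau_e(y)=y$. The equilibria are $(s,\frac12-s,\frac12-s,s)$ for $0\le s\le\frac12$, and the entropy is largest at $s=\frac14$. For $\gamma_n=n^{-1/2}$ and $M_n\asymp n^{1/2}$ the limit almost surely has $s=0$ or $s=\frac12$.

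Theorem 2 of \cite{GN} states, without proof, convergence to an equilibrium depending on the initial state, and opposes this to the hypothesis that the equilibrium of maximal entropy is selected. That equilibrium uses every route used by some equilibrium, so it is not a vertex unless $X^*$ is a point. Hence, when the equilibrium is not unique, case (b) gives it probability zero from every initial state.

\section{Proof of Theorem \ref{th1}}

Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the state. When one step is considered, $\E_n$, $\Var$ and $\Cov$ are conditional on the past, and
\[
x=x(n),\quad x'=x(n+1),\quad \gamma=\gamma_n,\quad h=1/M_n,
\]
\[
m=\E_nx'=x+\gamma(b-x),\qquad \xi=x'-m .
\]
Since $G$ is bounded, $c\bar x_p\le b_p\le C\bar x_p$.

We use the Robbins--Siegmund theorem \cite{RS} in the following form.\footnote{Apply the usual form with $(\E_nU_{n+1}-U_n+\alpha_n)_+$ in place of $\beta_n$.}

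\smallskip\noindent
(RS) \emph{Let $U_n$ be bounded and adapted, and let $\alpha_n,\beta_n\ge0$ be adapted. Almost surely on the event that $\sum\beta_n<\infty$ and $\E_nU_{n+1}\le U_n-\alpha_n+\beta_n$ for all large $n$, the sequence $U_n$ converges and $\sum\alpha_n<\infty$.}

\begin{lemma}\label{noise}
For $g\in\mathbb R^P$ put $Q_b(g)=\sum_w\min_{s\in\mathbb R}\sum_{p\in P_w}b_p(g_p-s)^2$. Then
\begin{itemize}
\item[\rm(i)] $\E_n\xi_p^2\le C\gamma h\bar x_p$ and $\E_n\xi_p^4\le C\gamma h^2\bar x_p$;
\item[\rm(ii)] $\E_ne^{sM_n\xi_p}\le\exp\big(s^2\gamma M_n(x_p+b_p)\big)$ for $|s|\le1$;
\item[\rm(iii)] $\E_n\la g,\xi\ra^2\ge\gamma h\,Q_b(g)$;
\item[\rm(iv)] $|\Cov(x'_p,f(x'))|\le C\Lip(f)\,\gamma h\bar x_p$ for every Lipschitz $f$ on $X$.
\end{itemize}
\end{lemma}
\begin{Proof}
We have $x'=x+h\sum_i\eta_i$, where $\eta_i$ is the indicator vector of the new route of player $i$ minus that of the old one. The $\eta_i$ are conditionally independent, $\eta_{ip}\in\{0,\pm1\}$, and $\sum_i\E_n|\eta_{ip}|\le\gamma M_n(x_p+b_p)$. This gives (i), and with $e^u\le1+u+u^2$ for $|u|\le1$ it gives (ii). The variance of $\la g,\eta_i\ra$ is at least $\gamma$ times its variance given that $i$ revises, which proves (iii). Finally, $x'-h\eta_i\in X$ is independent of $\eta_i$. So
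\[
|\Cov(\eta_{ip},f(x'))|=|\Cov(\eta_{ip},f(x')-f(x'-h\eta_i))|\le Ch\Lip(f)\,\E_n|\eta_{ip}|,
\]
and summation over $i$ gives (iv).
\end{Proof}

To compare \eqref{rule} with the rule without the floor $1/n$, put
\[
\rho_p(x)=\frac{d_we^{-G_p(x)/T}}{\sum_{q\in P_w}x_qe^{-G_q(x)/T}},\qquad b^0_p=x_p\rho_p,\qquad J(x)=\sum_px_p(\rho_p-1)\ln\rho_p\ge0 .
\]
These functions are Lipschitz on $X$. Also $b_p/\bar x_p=\rho_p+O(1/n)$, so $|b-b^0|\le C/n$.

\begin{lemma}\label{descent}
We have $|b^0-x|^2\le DJ(x)$. For large $n$ and all $x\in X$,
\[
\Psi(x+\gamma_n(b^0-x))\le\Psi(x)-c\gamma_nJ(x).
\]
On the set $\{J=0\}$ the functions $\Psi$ and $\rho$ take finitely many values.
\end{lemma}
\begin{Proof}
$J$ is the sum of the two relative entropies of $b^0$ and $x$, which are measures of mass $D$. So the first claim is Pinsker's inequality. Since $G_p+T\ln\rho_p$ is constant on each $P_w$, we have $\la G,b^0-x\ra=-TJ$. Thus $\Psi$ decreases by at least $\gamma(T-\gamma LD/2)J$, and \eqref{step} applies.

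If $J(x)=0$, then $\rho_p=1$ on the support $S$ of $x$, so $x$ minimizes $\Psi$ among flows supported in $S$. Two such points $x,\hat x$ with support $S$ satisfy $\la G(x)-G(\hat x),x-\hat x\ra=0$. By monotonicity they have the same edge costs. Hence $S$ determines $\Psi(x)$ and $\rho(x)$.
\end{Proof}

Together with Lemma \ref{noise}(i), this gives, for large $n$,
\begin{equation}\label{Edescent}
\E_n\Psi(x')\le\Psi(x)-c\gamma J(x)+C\gamma(1/n+h).
\end{equation}

\begin{lemma}\label{rest}
Under {\rm(C1)} and {\rm(C3)}, almost surely $J(x(n))\to0$ and $\rho(x(n))$ has a limit $\rho^\infty$.
\end{lemma}
\begin{Proof}
We follow the standard comparison with the mean dynamics (see \cite{Be}). Divide time into windows $[n_j,n_{j+1})$ on each of which $1\le\sum\gamma_n\le2$. By Lemma \ref{noise}(ii) with $s=\pm\varepsilon M_{n_j}/(8DM_n)$ and the maximal inequality for supermartingales, for $0<\varepsilon\le1$,
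\[
\PP\Big(\max_{n_j\le k<n_{j+1}}\Big|\sum_{n=n_j}^k\xi_p(n)\Big|\ge\varepsilon\Big)\le2e^{-\varepsilon^2M_{n_j}/(16D)} .
\]
Since $e^{-cM_{n_j}}\le\sum_{n_{j-1}\le n<n_j}\gamma_ne^{-cM_n}$, these bounds are summable. So the maxima tend to zero almost surely.

In window $j$ let $\hat x(n)$ follow the map of Lemma \ref{descent} from $\hat x(n_j)=x(n_j)$. By Gronwall's inequality, $\max_{n_j\le n\le n_{j+1}}|x(n)-\hat x(n)|\to0$. Put $\Psi_j=\Psi(x(n_j))$, and let $s_j=\sum\gamma_nJ(\hat x(n))$, summed over the window. Then
\[
\Psi_{j+1}\le\Psi_j-cs_j+o(1).
\]
In the window $|\hat x(n)-x(n_j)|\le\sqrt{2Ds_j}$ and $\min_nJ(\hat x(n))\le s_j$. So along any sequence of windows with $s_j\to0$, both the oscillation of $x(n)$ and the maximum of $J(x(n))$ on $[n_j,n_{j+1}]$ tend to zero.

Suppose $\Psi_j$ does not converge. Choose $\ell\notin\Psi(\{J=0\})$ strictly between its lower and upper limits. Infinitely often $\Psi_j\le\ell<\Psi_{j+1}$, and along these $j$ we get $s_j\to0$ and $\Psi_j\to\ell$. This produces a point with $J=0$ and $\Psi=\ell$, a contradiction.

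Hence $\Psi_j$ converges and $s_j\to0$. Therefore $J(x(n))\to0$ and $|x(n+1)-x(n)|\to0$. The sequence $\rho(x(n))$ has vanishing increments and finitely many limit points, so it converges.
\end{Proof}

\begin{lemma}\label{escape}
Under {\rm(C1)--(C3)}, almost surely $\rho^\infty_p\le1$ for all $p$, and $\Psi(x(n))\to\Psi^*$.
\end{lemma}
\begin{Proof}
If $\rho_p^\infty>1$, then $x_p(n)\to0$, because $J(x(n))\to0$. Moreover, there are an integer $n_0$ and a rational $\beta\in(0,1)$ such that $b_p\ge(1+\beta)\bar x_p$ for all $n\ge n_0$. Fix $p,n_0,\beta$, and let $\Omega_k$ be the event that this inequality holds for $n_0\le n<k$. Put $\theta=\beta/8$. When the inequality holds, $b_p-x_p\ge\beta b_p/2$ and $b_p\ge1/n$. So Lemma \ref{noise}(ii) gives
\[
\E_ne^{-sM_n(x'_p-x_p)}\le\exp\big(-s\beta\gamma_nM_n/(4n)\big),\qquad 0<s\le\theta .
\]
Use this with $s=\theta M_k/M_n$ for $k\le n<l$. For $n_0\le n<k$ use it with $s=\theta$, together with $M_{n+1}\ge M_n$. We obtain
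\[
\E\big[1_{\Omega_l}e^{-\theta M_kx_p(l)}\big]\le\E\big[1_{\Omega_k}e^{-\theta M_kx_p(k)}\big]\le\exp\Big(-c\sum_{n=n_0}^{k-1}\frac{\gamma_nM_n}{n}\Big).
\]
Let $l\to\infty$ and then $k\to\infty$. By Fatou's lemma and (C2), $\PP(\Omega_\infty,\ x_p(n)\to0)=0$.

Thus every limit point of $x(n)$ has $\rho_p=1$ on its support and $\rho_p\le1$ elsewhere. It uses only shortest routes, so it is an equilibrium.
\end{Proof}

\begin{lemma}
Suppose no equilibrium is pure and one of {\rm(C1)--(C3)} fails. Then $\PP(\Psi(x(n))\to\Psi^*)<1$.
\end{lemma}
\begin{Proof}
Fix a pure flow $x^\circ$. For every $k\ge2$ the event $x(k)=x^\circ$ has positive probability. Condition on it. If (C1) fails, the expected length of the remaining trajectory is at most $2D\sum_{n\ge k}\gamma_n$. If (C2) fails, the probability of ever leaving $x^\circ$ is at most $C\sum_{n\ge k}\gamma_nM_n/n$. In both cases a large $k$ proves the claim.

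Now let $\sum\gamma_ne^{-c_0M_n}=\infty$ for some $c_0>0$. Take $g\in[\frac12,1]^P$ with distinct entries, and put
\[
\theta=\min\{1,c_0/D\},\qquad f_n=e^{-\theta M_n\la g,x(n)\ra}\in[e^{-c_0M_n},1].
\]
A centred random variable $Y$ with $|Y|\le1$ satisfies $\E e^Y\ge1+\E Y^2/3\ge e^{\E Y^2/6}$. Apply this to each player and use Lemma \ref{noise}(iii):
\[
\E_ne^{-\theta M_n\la g,x'\ra}\ge f_n\exp\Big(\gamma M_n\big[\theta^2Q_b(g)/6-\theta\la g,b-x\ra\big]\Big).
\]
On the event $\Psi(x(n))\to\Psi^*$ we have $b-x\to0$. Also $Q_a(g)>0$ for all $a$ in the compact set $X^*$. So the square bracket is eventually at least some $c>0$, and then
\[
\E_nf_{n+1}\ge f_n+c\gamma_ne^{-c_0M_n}-1_{\{M_{n+1}>M_n\}}e^{-\theta M_n/2}.
\]
The last terms are summable, because each value of $M_n$ occurs in them at most once. By (RS) applied to $-f_n$, the event has probability zero.
\end{Proof}

This completes the proof of Theorem \ref{th1}.

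\section{Proof of Theorem \ref{th2}}

Until Lemma \ref{sharp} we assume all hypotheses of the theorem, including (C4). By (C1) and (C3), $M_n\to\infty$.

All equilibria have the same edge costs. Hence they have the same route costs $G^*$, and the same flows $y_e^*$ on edges of nonconstant cost. For $p\in P_w$ put $\delta_p=(G_p^*-\min_{q\in P_w}G_q^*)/T$, and let
\[
P^0=\{p:\delta_p=0\},\qquad \zeta(x)=\sum_{p\notin P^0}x_p,\qquad B(x)=\sum_e\int_{y_e^*}^{y_e}\big(\tau_e(s)-\tau_e(y_e^*)\big)\,ds .
\]
The last sum is over edges of nonconstant cost. The set $X^*$ is the polytope where $\zeta=0$ and $y_e=y_e^*$ on these edges. We have $\nabla B=G-G^*$ and $\Psi-\Psi^*=B+T\sum_p\delta_px_p$. Since the costs are monotone and Lipschitz, for $a\in X^*$,
\begin{equation}\label{B}
c|G-G^*|^2\le B\le\la G-G^*,x-a\ra,\qquad B+\zeta\le C(\Psi-\Psi^*).
\end{equation}

At step $n$ put
\[
R=\sqrt B+\zeta+\frac1n,\qquad \iota=\sum_{p\in P^0}\Big(\frac1n-x_p\Big)_+,\qquad \omega=\iota+\zeta^2+\frac1{n^2}.
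\]
Thus $R$ is small exactly when $n$ is large and $x$ is close to $X^*$. By Theorem \ref{th1}, $R\to0$ almost surely. Note that $R^2\le3(B+\omega)$.

Define $r$ by $b_p=\bar x_pe^{r_p-\delta_p}$. Then $r_p+(G_p-G_p^*)/T$ is constant on each $P_w$. By \eqref{B} and the normalization $\sum_{P_w}b_p=d_w$, this constant is $O(R)$. Hence $|r|\le CR$, and
\begin{equation}\label{drift}
b_p-x_p=\begin{cases}x_pr_p+O(x_pr_p^2+\iota),&p\in P^0,\\ O(\zeta+1/n),&p\notin P^0.\end{cases}
\end{equation}
Also $\la G-G^*,u\ra=-T\la r,u\ra$ whenever $u$ has zero sum over each $P_w$.

The quantity $\omega$ collects the errors caused by the floor $1/n$ and by routes outside $P^0$. We first show that (C4) makes them summable.

\begin{lemma}\label{floor}
There are a neighbourhood $\mathcal O$ of $X^*$ and numbers $\varepsilon_k\to0$ such that, for large $k$ and $\sigma=\inf\{n\ge k:x(n)\notin\mathcal O\}$,
\[
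\E_k\sum_{k\le n<\sigma}\gamma_n\omega_n\le C\zeta(x(k))^2+\varepsilon_k .
\]
Consequently $\sum\gamma_n\omega_n<\infty$ almost surely.
\end{lemma}
\begin{Proof}
Choose $\mathcal O$ so that every $x\in\mathcal O$ satisfies $x\ge a/2$ coordinatewise for some $a\in X^*$, and so that $b_p\le(1-c)\bar x_p$ in $\mathcal O$ for $p\notin P^0$ and large $n$. The first property gives $|x_p-a_p|\le x_p$, whence
\[
\Psi-\Psi^*\le\la G,x-a\ra\le T\sum_px_p|\ln\rho_p|\le C\sqrt J .
\]
By \eqref{B}, $R\le C(J^{1/4}+1/n)$ in $\mathcal O$.

\emph{The term $\zeta^2$.} In $\mathcal O$ we have $\zeta(m)\le(1-c\gamma)\zeta+C\gamma/n$. Convexity and Lemma \ref{noise}(i) give
\[
\E_n\zeta(x')^2\le(1-c\gamma)\zeta^2+C\gamma n^{-2}+C\gamma h(\zeta+1/n).
\]
Since $h$ is nonincreasing, for a large constant $A$ the process $U_n=\zeta^2+Ah\zeta$ satisfies
\[
\E_nU_{n+1}\le U_n-c\gamma\zeta^2+C\gamma(n^{-2}+h/n).
\]
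As $h/n\le2/(n+M_n\ln n)$, summation gives the required bound for $\sum\gamma\zeta^2$.

\emph{The term $\iota$.} Fix $p\in P^0$ and a block $N\le n<2N$, where $N=k,2k,4k,\ldots$ If $M_n\ln N\le N$, then simply $\iota\le C/(n+M_n\ln n)$. The other $n$ of the block form an interval $\mathcal I$, on which
\[
h\le\frac{\ln N}{N},\qquad \frac h{\ln N}\le\frac4{n+M_n\ln n}.
\]
By \eqref{Edescent}, $\E_k\sum_{\mathcal I}\gamma J\le C\ln N$. H\"older's inequality then gives
\begin{equation}\label{holder}
\E_k\sum_{n\in\mathcal I,\ n<\sigma}\gamma R\le CN^{3/4}(\ln N)^{1/4}.
\end{equation}

Let $\psi$ be the convex $C^1$ function which vanishes for $s\ge N^{-7/8}$ and has
\[
\psi'(s)=-1+\frac{8\ln\max\{Ns,1\}}{\ln N}\qquad(0\le s\le N^{-7/8}).
\]
Then $0\le\psi\le N^{-7/8}$ and $\psi''(s)\le16/((s+1/N)\ln N)$. Integrate the last bound twice and use $t\ln(t/s)-t+s\le(t-s)^2/s$. Since $m_p+1/N\ge c\bar x_p$, we get
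\[
\E_n\psi(x'_p)-\psi(m_p)\le\frac{16\,\E_n\xi_p^2}{(m_p+1/N)\ln N}\le\frac{C\gamma h}{\ln N}.
\]
By convexity,
\[
\psi(m_p)-\psi(x_p)\le\gamma\psi'(m_p)\big[(1/n-x_p)_++\bar x_p(e^{r_p}-1)\big].
\]
If $x_p<1/n$, then $m_p\le C/N$, so $\psi'(m_p)\le-\frac12$ for large $N$. If $\psi'(m_p)\ne0$, then $\bar x_p\le CN^{-7/8}$. Therefore
\[
\E_n\psi(x'_p)\le\psi(x_p)-\tfrac12\gamma(1/n-x_p)_++C\gamma N^{-7/8}R+C\gamma h/\ln N .
\]
Sum this over $n\in\mathcal I$, $n<\sigma$, and use \eqref{holder}. The whole block contributes to $\E_k\sum_{k\le n<\sigma}\gamma\iota$ at most
\[
CN^{-1/8}(\ln N)^{1/4}+C\sum_{N\le n<2N}\frac{\gamma_n}{n+M_n\ln n}.
\]
The sum over all blocks tends to zero as $k\to\infty$. Finally, by Theorem \ref{th1}, almost surely $\sigma=\infty$ for all large $k$.
\end{Proof}

For $a\in X^*$ introduce the relative entropy\footnote{This is the classical Lyapunov function of replicator dynamics. It is used for routing in \cite{MM}.}
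\[
K_a(x)=\sum_{p\in P^0}\Big(a_p\ln\frac{a_p}{x_p}-a_p+x_p\Big)\in[0,\infty].
\]
It vanishes on $X$ only at $a$. Given $\kappa\ge1$, fix a smooth nondecreasing $\chi$ with $\chi(s)=s$ for $s\le\kappa+1$ and $\chi$ constant for $s\ge\kappa+2$.

\begin{lemma}\label{KL}
For a large constant $A$, the function $V=\chi(K_a)+AB\in C^3(X)$ satisfies
\[
V(m)\le V(x)-c\gamma B(x)+C\gamma\omega
\]
whenever $V(x)\le\kappa$ and $R$ is small enough. The constants may depend on $a$ and $\kappa$.
\end{lemma}
\begin{Proof}
Put $I=\sum_{P^0}x_pr_p^2\le CR^2$. By \eqref{drift} and the Cauchy--Schwarz inequality,
\[
|b-x|^2\le DI+CR(I+\sqrt\omega),\qquad \la G-G^*,b-x\ra\le-TI+CR(I+\sqrt\omega).
\]
So by \eqref{step}, for small $R$,
\[
B(m)-B(x)\le\gamma\la G-G^*,b-x\ra+\tfrac12L\gamma^2|b-x|^2\le\gamma(-cI+CR\sqrt\omega).
\]
On $\{K_a\le\kappa\}$ the coordinates in the support of $a$ are bounded away from zero. Hence \eqref{drift} gives
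\[
\la\nabla K_a,b-x\ra=\la r,x-a\ra+O(I+\iota+R\zeta).
\]
Here $\la r,x-a\ra\le-B/T$ by \eqref{B}. By Taylor's formula,
\[
\chi(K_a(m))-\chi(K_a(x))\le\gamma\big(-B/T+C(I+\omega+R\sqrt\omega)\big).
\]
Choose $A$ to cancel the terms with $I$. Then use $R\sqrt\omega\le\varepsilon B+C_\varepsilon\omega$ with a small $\varepsilon$.
\end{Proof}

\begin{lemma}\label{summable}
If $\sum\gamma_n/M_n<\infty$, then $x(n)$ converges almost surely, and the law of the limit has support $X^*$.
\end{lemma}
\begin{Proof}
Take $\kappa=1$. When $V(x)\le1$ and $R$ is small, Lemmas \ref{noise}(i) and \ref{KL} give
\begin{equation}\label{super}
\E_nV(x')\le V(x)+C\gamma(h+\omega).
\end{equation}
By (RS), $\min\{V(x(n)),1\}$ converges. Since $B\to0$, so does $\min\{K_a(x(n)),1\}$. Almost surely this holds for all $a$ in a countable set which, for each support, is dense among the equilibria with that support.

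Let $\hat x$ and $\check x$ be limit points of $x(n)$. We can choose such an $a$ with $K_a(\hat x)$ arbitrarily small, and then $K_a(\check x)=K_a(\hat x)$. By Pinsker's inequality $\hat x=\check x$.

Now let $a\in X^*$ be arbitrary. The sets $\{V\le\varepsilon\}$ shrink to $a$ as $\varepsilon\to0$. Fix a small $\varepsilon$. With positive probability $|x(k)-a|\le C/M_{k-1}$, since every assignment of players to routes is possible. Condition on this event. By \eqref{super}, Lemma \ref{floor} and optional stopping, the probability that $V$ later exceeds $\varepsilon$ tends to zero as $k\to\infty$. Hence $\PP(V(x^\infty)\le\varepsilon)>0$.
\end{Proof}

This proves case (a). In case (b) the error in \eqref{super} is not summable. We show instead that the noise brings the process to a vertex, and that the vertex retains it.

\begin{lemma}\label{reach}
If $\sum\gamma_n/M_n=\infty$, then almost surely some vertex of $X^*$ is a limit point of $x(n)$.
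\end{lemma}
\begin{Proof}
Fix a vertex $a$ and an integer $\kappa\ge2$, and take $V$ from Lemma \ref{KL}. At a point $x\in X^*$ with $1/\kappa\le V(x)\le\kappa$ we have $\nabla V=\nabla K_a$ and
\[
Q_x(\nabla V(x))=\sum_{p:\,x_p>0}(x_p-a_p)^2/x_p>0 .
\]
By compactness, $Q_b(\nabla V(m))\ge c$ whenever $1/\kappa\le V(x)\le\kappa$ and $R$ is small. In this region expand $f=-e^{-\theta V}$ at $m$. By Lemma \ref{noise}(i) and (iii),
\[
\E_nf(x')\le f(m)+\tfrac12\theta e^{-\theta V(m)}(C-c\theta)\gamma h+C_\theta\gamma h^{3/2},
\]
where $c,C$ do not depend on $\theta$. Fix $\theta>C/c$. Since $h\to0$, Lemma \ref{KL} gives, in the same region and for large $n$,
\[
\E_nf(x')\le f(x)-c\gamma h+C\gamma\omega .
\]

Put $U_n=\min\{f(x(n)),-e^{-\theta\kappa}\}$. On the event $1/\kappa<\liminf K_a(x(n))<\kappa$ we get, for all large $n$,
\[
\E_nU_{n+1}\le U_n-c\gamma h\,1_{\{V(x(n))<\kappa\}}+C\gamma\omega .
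\]
By (RS), $U_n$ converges, which forces $V(x(n))<\kappa$ eventually. Then (RS) also gives $\sum\gamma_n/M_n<\infty$. So the event is null.

Thus almost surely $\liminf K_a(x(n))\in\{0,\infty\}$ for every vertex $a$. A limit point $\hat x\in X^*$ is a convex combination of vertices, and $K_a(\hat x)<\infty$ for each vertex $a$ of positive weight. For such $a$ the lower limit is zero.
\end{Proof}

\begin{lemma}\label{trap}
Let $v$ be a vertex of $X^*$. It uses at most $|E|+|W|$ routes. Almost surely, if $v$ is a limit point of $x(n)$, then $x(n)\to v$.
\end{lemma}
\begin{Proof}
Let $S$ be the support of $v$. Put $Z=P^0\setminus S$, $z(x)=\sum_{p\in Z}x_p$ and $\bar z=\sum_{p\in Z}\bar x_p$. Let $H=\nabla^2\Psi(v)$ and $\|u\|_H^2=\la Hu,u\ra$. Let $\mathcal T$ be the space of vectors supported in $S$ with zero sum over each $P_w$.

If $t\in\mathcal T$ and $\|t\|_H=0$, then $\Theta t$ vanishes on every edge of nonconstant cost. Indeed, either $\tau_e'(y_e^*)>0$, or $y_e^*=0$ and no route of $S$ contains $e$. Then $v\pm\varepsilon t\in X^*$ for small $\varepsilon$, so $t=0$. Hence $H$ is positive definite on $\mathcal T$. It follows that $|S|-|W|=\dim\mathcal T\le|E|$, and that $v$ is the only equilibrium with $z=0$. We may assume $Z\ne\emptyset$. We shall build a function comparable with $z$ to which (RS) applies.

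\emph{Step 1: a projection.} For $p\in Z$ choose $u^p$ supported in $S\cup\{p\}$, with $u^p_p=1$, with zero sum over each $P_w$, and $H$-orthogonal to $\mathcal T$. To obtain it, take any vector with the first three properties and subtract its $H$-projection on $\mathcal T$. Put
\[
u=\sum_{p\in Z}x_pu^p,\qquad \tilde x=x-u .
\]
For $x$ near $v$ we have $|u|\le Cz$, $\tilde x\in X$, and $\tilde x-v=t+O(\zeta)$ for some $t\in\mathcal T$. Near $v$, comparison edge by edge gives $\nabla^2\Psi\succeq H/2$, so $\|x-v\|_H^2\le4B$. Therefore $\|t\|_H\le\|t+u\|_H\le2\sqrt B+C\zeta$, and
\begin{equation}\label{tilde}
|\tilde x-v|\le CR .
\end{equation}
In particular $G(\tilde x)-G^*=H(\tilde x-v)+O(R^2)$. Since $\la Ht,u\ra=0$,
\[
\la G(x)-G^*,u\ra\ge\tfrac12\|u\|_H^2+\la G(\tilde x)-G^*,u\ra\ge\tfrac12\|u\|_H^2-C\zeta\|u\|_H-CzR^2 .
\]
Hence
\begin{equation}\label{ru}
\la r,u\ra\le C(\zeta^2+zR^2).
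\end{equation}

\emph{Step 2: the mean step.} Near $v$ define
\[
F(x)=\sum_{q\in S}v_q\ln(\tilde x_q/x_q).
\]
This smooth function depends only on the coordinates in $P^0$, and vanishes when those in $Z$ do. So $F=\sum_{p\in Z}x_pF_p(x)$ with smooth $F_p$, and $F_p(v)=-\sum_{q\in S}u^p_q=1$. Direct differentiation gives
\[
x_q\partial_qF=u_q\frac{v_q}{\tilde x_q}\quad(q\in S),\qquad x_p\partial_pF=-x_p\sum_{q\in S}u^p_q\frac{v_q}{\tilde x_q}\quad(p\in Z).
\]
By \eqref{tilde}, $x_p\partial_pF=u_p+O(zR)$ for all $p\in P^0$. Then \eqref{drift} and \eqref{ru} give
\[
\la\nabla F,b-x\ra=\la r,u\ra+O(zR^2+\iota)\le C(zR^2+\omega).
\]
The increment $\Delta=m-x$ has $|\Delta|\le C\gamma R$, and its restriction to $Z$ has $|\Delta_Z|\le C\gamma(zR+\iota)$. The Taylor remainder of $F$ is $O(z|\Delta|^2+|\Delta_Z||\Delta|)$. Since $z\le2F$ and $R^2\le3(B+\omega)$, we obtain
\[
F(m)\le(1+C\gamma B)F(x)+C\gamma\omega .
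\]
Take $V$ from Lemma \ref{KL} with $a=v$ and $\kappa=1$. For a large constant $A'$, the function $\Phi=Fe^{A'V}$ then satisfies
\begin{equation}\label{Phi}
\Phi(m)\le\Phi(x)+C\gamma\omega
\end{equation}
for $x$ near $v$ and large $n$.

\emph{Step 3: the noise.} Write $\Phi=\sum_{p\in Z}x_p\Phi_p$, where $\Phi_p=F_pe^{A'V}$ and $\Phi_p(v)=1$. Multiply each $\Phi_p-1$ by a smooth cut-off which equals 1 for $|x-v|\le\varepsilon$, vanishes for $|x-v|\ge2\varepsilon$, and has gradient $O(1/\varepsilon)$. This defines $\Phi$ on all of $X$ and preserves \eqref{Phi} near $v$. For small $\varepsilon$ we have $z/2\le\Phi\le2z$ and $\Lip(\Phi-z)\le C\varepsilon$, with $C$ independent of $\varepsilon$.

Let $x$ be near $v$ and $n$ large. Then $Q_b(1_Z)\ge\frac12\sum_Zb_p\ge c\bar z$. By Lemma \ref{noise}(iii) and (iv),
\[
\Var\Phi(x')\ge\Var z(x')+2\Cov\big(z(x'),(\Phi-z)(x')\big)\ge(c-C\varepsilon)\gamma h\bar z .
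\]
Fix $\varepsilon$ so that the last coefficient is positive. By Lemma \ref{noise}(i) and (iv), and since $m_p\le C\bar x_p$,
\[
\E_n\Phi(x')=\sum_{p\in Z}\big[m_p\E_n\Phi_p(x')+\Cov(x'_p,\Phi_p(x'))\big]\le\Phi(m)+C\gamma h\bar z .
\]
Let $\varphi(s)=s-\theta s^2$, so that $\E_n\varphi(\Phi(x'))=\varphi(\E_n\Phi(x'))-\theta\Var\Phi(x')$. The function $\varphi$ is concave, and $0\le\varphi'\le1$ on $[0,1/(2\theta)]$. So for a large fixed $\theta$ and $\Phi(x)\le1/(2\theta)$,
\begin{equation}\label{phi}
\E_n\varphi(\Phi(x'))\le\varphi(\Phi(x))+C\gamma\omega-\gamma h\bar z .
\end{equation}

\emph{Step 4: conclusion.} Since $v$ is the only equilibrium with $z=0$, we can choose $s_0\in(0,1/(2\theta))$ with the following property. If $\Phi(x)<s_0$ and $R$ is small, then \eqref{phi} holds and $z(m)\le1/(8\theta)$. Put $U=\varphi(\min\{\Phi,s_0\})$. Then
\[
U(x')\le\varphi(\Phi(x'))+C\,1_{\{\Phi(x')>1/(2\theta)\}} .
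\]
For such $x$ the last event requires $\sum_Z\xi_p\ge1/(8\theta)$. By the fourth moment bound, its probability is at most $C\gamma h^2\bar z$. For large $n$ this is absorbed by the last term of \eqref{phi}. Thus, for small $R$,
\[
\E_nU(x')\le U(x)+C\gamma\omega .
\]
This is also true when $\Phi(x)\ge s_0$, because $U$ is then at its maximum. By (RS) and Lemma \ref{floor}, $U(x(n))$ converges almost surely. If $v$ is a limit point of $x(n)$, the limit of $U$ is zero. Then $z(x(n))\to0$, and so $x(n)\to v$.
\end{Proof}

Lemmas \ref{reach} and \ref{trap} prove case (b). It remains to prove the necessity of (C4).

\begin{lemma}\label{sharp}
Consider unit demand on two parallel edges of equal constant cost. If $x(n)$ converges with positive probability, then {\rm(C4)} holds.
\end{lemma}
\begin{Proof}
Label the edges so that, with positive probability, the flow on the first one has a limit at most $\frac12$. We work on this event, and write $x,b,m,\xi$ for first coordinates. For large $n$ we have $x\le\frac23$, $\iota=(1/n-x)_+$, and
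\[
b-x=\iota(1-x)/(1+\iota)\in[\iota/4,\iota].
\]
By (RS) applied to $-x$, $\sum\gamma\iota<\infty$. In particular $\sum_n(\gamma_n/n)1_{\{x(n)=0\}}<\infty$.

Let $g_n(s)=(s+1/n)\ln(s+1/n)$. By convexity, $g_n(m)\ge g_n(x)-\gamma\iota\ln n$. If $x>0$, then $x\ge h$. Also $\E_n\xi^2\ge c\gamma h\bar x$ by Lemma \ref{noise}(iii), and $\E_n\xi^3\le2h\E_n\xi^2$ by independence of the players. So for $x>0$, Taylor's formula and the Cauchy--Schwarz inequality give
\[
\E_ng_n(x')-g_n(m)\ge\E_n\frac{\xi^2}{2(2m+2/n+\xi)}\ge\frac{\E_n\xi^2}{4(m+1/n+h)}\ge c\gamma h .
\]
For $x=0$ the left side is nonnegative. The successive differences of the functions $g_n/\ln n$ are summable in the uniform norm on $[0,1]$. So (RS) applied to $-g_n(x(n))/\ln n$ gives
\[
\sum_{n\ge2}\frac{\gamma_n}{M_n\ln n}\,1_{\{x(n)>0\}}<\infty .
\]
The two convergent series together dominate the series in (C4).
\end{Proof}

\begin{remark}\label{cont}
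For a continuum of players, that is, for $x(n+1)=x+\gamma(b-x)$, conditions \eqref{step} and {\rm(C1)} alone give $\Psi(x(n))\to\Psi^*$. For costs as in Theorem \ref{th2} they also give convergence of $x(n)$. Indeed, put $h=0$ and $\xi=0$ in Lemmas \ref{rest}, \ref{floor}, \ref{KL} and in the convergence part of Lemma \ref{summable}. Lemma \ref{escape} becomes immediate, since $\rho_p^\infty>1$ would make the positive sequence $x_p(n)$ eventually increasing.
\end{remark}

We finish with the known results closest to these theorems. For deterministic dynamics in continuous time, interior trajectories of imitation dynamics in potential games approach the equilibrium set \cite{ZCF1}, and interior replicator trajectories in routing converge to a single equilibrium \cite{MM}. In discrete time, approximate replicator algorithms with sublinear discounted regret approach the equilibrium set \cite{KDB}. The deterministic cumulative logit model converges to the entropic projection of its initial state on $X^*$ \cite{Li}. These results concern a continuum of players. The recent work \cite{MKF} proves almost sure convergence of mixed strategies in symmetric atomic games, for a gradient method with a unique target.

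For imitation in a fixed finite population, \cite{ZCF2} and \cite{ABFH} control the process over long but finite times. Under their respective assumptions, they prove a long stay near stable states and a small probability that a route dies out. Theorem \ref{th1} allows routes to die out and reappear, and gives an exact criterion on the infinite horizon.

The role of logarithmic population growth, visible in (C3), was found in a different evolutionary model in \cite{SP}. The series $\sum\gamma_n/M_n$ is the analogue of the fixation criterion for neutral genetic models of varying size without mutation \cite{Do}. Theorem \ref{th2} establishes that alternative on the equilibrium polytope, in the presence of congestion and of the floor $1/n$.

\begin{thebibliography}{99}
\bibitem{BMW} M. Beckmann, C.\,B. McGuire, C.\,B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
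\bibitem{GN} E.\,V. Gasnikova, T.\,A. Nagapetyan. About new dynamical interpretations of entropic model of correspondence matrix calculation and Nash--Wardrop's equilibrium in Beckmann's traffic flow distribution model. arXiv:1112.1628.
\bibitem{RS} H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.
\bibitem{Be} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, 1--68.
\bibitem{MM} P. Mertikopoulos, A.\,L. Moustakas. Balancing traffic in networks: redundancy, learning and the effect of stochastic fluctuations. arXiv:0912.4012.
\bibitem{ZCF1} L. Zino, G. Como, F. Fagnani. On imitation dynamics in potential population games. arXiv:1709.04748.
\bibitem{KDB} W. Krichene, B. Drigh\`es, A.\,M. Bayen. Learning Nash equilibria in congestion games. arXiv:1408.0017.
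\bibitem{Li} J. Li, Q. Wang, L. Feng, J. Xie, Y. Nie. A day-to-day dynamical approach to the most likely user equilibrium problem. arXiv:2401.08013.
\bibitem{MKF} K. Michou, M. Kontalexi, D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861.
\bibitem{ZCF2} L. Zino, G. Como, F. Fagnani. On stochastic imitation dynamics in large-scale networks. arXiv:1803.02265.
\bibitem{ABFH} H. Ackermann, P. Berenbrink, S. Fischer, M. Hoefer. Concurrent imitation dynamics in congestion games. arXiv:0808.2081.
\bibitem{SP} W.\,H. Sandholm, A. Pauzner. Evolution, population growth, and history dependence. \emph{Games Econ. Behav.} 22 (1998), 84--120.
\bibitem{Do} P. Donnelly. A genealogical approach to variable-population-size models in population genetics. \emph{J. Appl. Probab.} 23 (1986), 283--296.
\end{thebibliography}

\end{document}
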